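# The Expressive Power of Invariant Probabilistic Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistically rewired message-passing neural networks (PR-MPNNs) modify their input by a random $k$-subset of edges. They can preserve isomorphism invariance, and they can separate graphs that the Weisfeiler–Leman algorithm cannot. However, these two guarantees were proved for different graphs. In this work, we ask how expressive a PR-MPNN can be if it must stay invariant, for all downstream weights, on the graphs it separates. We show that, after a local and equivariant graph transformation, computational cost is the only limit. For every graph invariant with polynomial-size circuits, one exactly-$k$ sample yields, up to exponentially small error, a graph whose Weisfeiler–Leman coloring reveals that invariant and nothing else. A converse also holds. In particular, an unmodified PR-MPNN can invariantly separate $N$-order graphs that the $N^{\Omega(1)}$-dimensional Weisfeiler–Leman algorithm cannot distinguish. Finally, we show that no such transformation achieves error zero, and that deciding exact invariance is coNP-complete.

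## 1 Introduction

*Message-passing graph neural networks* (MPNNs) are a standard tool for learning on molecules and other graph-structured data (Gilmer et al., 2017). Whatever their weights, they return the same output on isomorphic graphs. However, they distinguish no more graphs than the *1-dimensional Weisfeiler–Leman algorithm* (1-WL) does (Morris et al., 2019; Xu et al., 2019). Randomization removes this limit, but two runs on the same graph may then disagree.

Qian et al. (2024a) proposed *probabilistically rewired MPNNs* (PR-MPNNs), which learn where to randomize. An upstream MPNN scores the edges, exactly $k$ edges are sampled according to the scores, and a downstream MPNN processes the rewired graph. Their Theorem 4.1 provides scores under which isomorphic graphs are rarely separated, even by the most expressive downstream model. Their Theorem 4.3 provides scores that separate certain 1-WL-equivalent graphs with high probability. The first result relies on a discrete 1-WL coloring, so it concerns graphs that MPNNs already identify. The second makes no claim about invariance.

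This raises the question of what a rewiring can separate while it remains invariant. One might expect very little. Each removed edge changes the colors around it, and 1-WL spreads these changes in all directions. Invariance requires almost all samples to end in exactly the same color histogram.

**Present work** We answer the question for PR-MPNNs that run on a *lift* of the input, that is, a graph on tagged tuples of nodes whose edges are defined by a local rule. Concretely, we show the following.

1. Every graph invariant computed by a circuit is computed by an invariant PR-MPNN on a lift of polynomially related size, using one set of priors and one sample (Theorem 4.1). A converse holds for efficiently samplable rewirings (Proposition 4.4).
2. Lifts of quasipolynomial size make PR-MPNNs both invariant and complete on all graphs. Polynomial size suffices for bounded degree (Corollary 4.2).
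3. The original architecture, without a lift, invariantly separates some graphs far beyond every fixed level of the Weisfeiler–Leman hierarchy (Corollary 4.3).
4. Exact invariance is coNP-complete to decide (Proposition 4.5), and no lift of bounded arity attains our guarantee with error zero (Theorem 4.6).

*Overall, a rewiring can let message passing use random node identifiers while hiding them from every graph-level readout.*

### 1.1 Related Work

**Randomized MPNNs** The closest results are those of Qian et al. (2024a) and their counterparts for virtual nodes (Qian et al., 2024b). Random node features make MPNNs universal (Abboud et al., 2021), and they let recurrent MPNNs run every polynomial-time algorithm on connected graphs (Rosenbluth & Grohe, 2025). Nerem et al. (2026) showed that two random colors suffice to distinguish some pairs beyond any fixed Weisfeiler–Leman dimension. The random-feature results choose a particular network whose answer is insensitive to the randomness, whereas we require this of every downstream network. We reuse their idea of running an algorithm on randomly ordered nodes, which also appears in Eickmeyer & Grohe (2011).

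**Symmetric computation** Many expressive architectures are MPNNs on transformed graphs (Jogl et al., 2023). Deterministic symmetric circuits of polynomial size stay within the Weisfeiler–Leman hierarchy (Anderson & Dawar, 2017). Bhattacharyya (2026) compiles networks for 1-WL-invariant functions into symmetric ones. Gire & Hoang (1998) extend fixed-point logic by choices whose outcomes are related by automorphisms. Our argument needs no isomorphism between the outcomes.

**Gadgets for 1-WL** Encoding a bit by whether two nodes receive different colors builds on Cai et al. (1992). Grohe (1999) and Arvind et al. (2017) evaluate circuits in this way, and there the coloring exposes the value of every gate. Anders et al. (2021) conceal edges from 1-WL until a gadget is activated, which is the closest precursor of Lemma A.1. Our construction also conceals the intermediate values and the sample after the computation has finished. This goal is analogous to that of randomized encodings in cryptography (Ishai & Kushilevitz, 2000).

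## 2 Background

**Notations** Let $[n] := \{1,\dots,n\}$, and let $\mathcal G_n$ be the set of graphs on $[n]$ with node labels in $[n]$. A circuit receives such a graph as its adjacency bits and label bits. Circuits have fan-in two, and their size counts inputs, gates, and outputs. The *atomic type* of a tuple of nodes lists its labels, equalities, and adjacencies. For a statement $P$, the bracket $[P]$ is $1$ if $P$ holds and $0$ otherwise.

**1-dimensional Weisfeiler–Leman algorithm** Starting from the labels, 1-WL repeatedly recolors each node by its color and the multiset of its neighbors' colors, until the coloring is *stable*. We write $F \equiv F'$ if the color histograms agree when it runs on both graphs in parallel.

We also use graphs with nonnegative integer edge weights, where weight zero means no edge. There, 1-WL records the total weight into each color class. A coloring is *equitable* if the color of a node determines its label and its total weight into each class. These labels and totals, together with the class sizes, are its *parameters*. We use two standard facts (see Ramana et al., 1994).

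- The stable coloring is the coarsest equitable coloring.
- We have $F\equiv F'$ if and only if the graphs have equitable colorings with the same parameters. Equally colored nodes then have the same 1-WL color.

**Higher dimensions** We write $G\equiv_d H$ if the $d$-dimensional Weisfeiler–Leman algorithm does not distinguish $G$ and $H$. Equivalently, Duplicator wins the bijective $(d+1)$-pebble game on them (Hella, 1996). We need the following result.

**Theorem 2.1** (Cai et al., 1992). *There is $\delta>0$ such that, for infinitely many $n$, there are non-isomorphic $G,H\in\mathcal G_n$ of maximum degree three, each using every label at most four times, with $G\equiv_d H$ for all $d\le\delta n$.*

## 3 Invariant PR-MPNNs

We adopt the setting of Section 4 of Qian et al. (2024a). A *rewiring* consists of a budget $k$ and *priors* $\theta_e\in\mathbb R$ that depend only on the 1-WL colors of the endpoints of $e$. On a graph $F$, it samples a $k$-subset $S\subseteq E(F)$ with probability
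$$p_{(\boldsymbol\theta,k)}(S)\propto\exp\sum_{e\in S}\theta_e$$
and returns $\bar F:=F-S$. For independent samples, let
$$\operatorname{sep}(F,F'):=\Pr[\bar F\not\equiv\bar F'].$$
This is their separation probability for a 1-WL-equivalent downstream model. It bounds the separation probability of every downstream MPNN from above.

A rewiring is *$\varepsilon$-invariant on $F$* if $\operatorname{sep}(F,F)\le\varepsilon$. Equivalently, it separates $F$ from an isomorphic copy with probability at most $\varepsilon$. Already on small cycles, invariance and separation can exclude each other.

**Proposition 3.1.** *Let $G=C_7$ and let $H$ be the disjoint union of $C_3$ and $C_4$. Every rewiring with $\operatorname{sep}(G,H)>0$ has $\operatorname{sep}(G,G)\ge 4/9$ or $\operatorname{sep}(H,H)\ge 4/9$.*

Hence, a positive result for all graphs must transform the input. We allow only local transformations.

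**Lifts** A *lift* $W$ of $\mathcal G_n$ of *arity* $a$ has a finite set of tags $\lambda$, each with an arity $a_\lambda\le a$. The nodes of the unlabeled graph $W(G)$ are all pairs $(\lambda,\mathbf u)$ with $\mathbf u\in[n]^{a_\lambda}$. Whether $(\lambda,\mathbf u)$ and $(\mu,\mathbf v)$ are adjacent depends only on $\lambda$, $\mu$, and the atomic type of $\mathbf{uv}$ in $G$. The *size* of $W$ is its number of nodes.

Isomorphic graphs have isomorphic lifts. Moreover, a lift of fixed arity cannot leave the Weisfeiler–Leman hierarchy by itself, however large it is.

**Lemma 3.2.** *If $W$ has arity $a$ and $G\equiv_{a(d+1)}H$, then $W(G)\equiv_d W(H)$.*

## 4 Expressive Power of Invariant PR-MPNNs

Our main result shows that one exactly-$k$ sample removes this limit without giving up invariance. All proofs are in Appendix A.

**Theorem 4.1.** *Let $\mathcal C\subseteq\mathcal G_n$ be closed under isomorphism, and let $\varphi\colon\mathcal C\to\{0,1\}^q$ be an isomorphism-invariant function computed by a circuit of size $s$. For every $\varepsilon\in(0,1/2)$, there are a lift $W$ of arity $7$ and size $\operatorname{poly}(n,s,\log(1/\varepsilon))$ and a rewiring such that, for all $G,H\in\mathcal C$,*

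1. *if $\varphi(G)=\varphi(H)$, then $\operatorname{sep}(W(G),W(H))\le\varepsilon$;*
2. *if $\varphi(G)\ne\varphi(H)$, then $\operatorname{sep}(W(G),W(H))\ge1-\varepsilon$.*

*The priors depend only on the degrees of the endpoints.*

Thus, a one-layer upstream MPNN suffices. With high probability, every downstream MPNN outputs a function of $\varphi(G)$, at any depth and with any weights. A 1-WL-equivalent downstream model recovers $\varphi(G)$.

The proof has three parts. First, we build lookup tables whose entries 1-WL can see only when it uses them. Second, the sample gives the nodes random identifiers, and the tables sort the nodes and evaluate the circuit. The pattern of lookups is the same for all graphs and all distinct identifiers, except at the output. Third, messages also flow back to the sampled edges. We run many copies of the computation, in which each random bit plays each role once, so that these messages carry no new information.

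Choosing $\varphi$ to be a canonical form gives completeness.

**Corollary 4.2.** *There are a lift $W$ of $\mathcal G_n$ of arity $7$ and size $\exp((\log n)^{O(1)})$ and a rewiring such that $\operatorname{sep}(W(G),W(H))$ is at most $2^{-n}$ for isomorphic $G,H$ and at least $1-2^{-n}$ otherwise. For graphs of any fixed maximum degree, polynomial size suffices.*

Lifted graphs are ordinary graphs, so we also obtain a statement about the original architecture.

**Corollary 4.3.** *There is $c>0$ such that, for infinitely many $N$, there are unlabeled $N$-order graphs $F\equiv_{\lfloor N^c\rfloor}F'$ and a rewiring that is $2^{-N^c}$-invariant on both and has $\operatorname{sep}(F,F')\ge1-2^{-N^c}$.*

Next, we show that the circuit assumption in Theorem 4.1 is necessary.

**Proposition 4.4.** *Let $W$ have size $N$, and let a rewiring be $1/4$-invariant on $W(G)$ for all $G\in\mathcal C$. Suppose that a circuit of size $s$, given $G$ and random bits, samples the rewired graph up to total variation distance $1/12$. Then the most likely 1-WL class of the rewired graph is an invariant of $G$ with circuits of size $\operatorname{poly}(n,N,s)$.*

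The rewiring of Theorem 4.1 is efficiently samplable since, up to a small error, it removes a uniformly random half of a fixed edge set. Hence, up to renaming values, invariant and efficiently samplable rewirings of polynomial-size lifts compute exactly the invariants with polynomial-size circuits.

The same construction shows that invariance is hard to recognize.

**Proposition 4.5.** *Given a graph $F$, a class $D$ of its stable edge coloring, and $k$, it is coNP-complete to decide whether all graphs $F-S$ with $S\subseteq D$ and $|S|=k$ are 1-WL-equivalent.*

Finally, we turn to the error. On graphs with discrete colorings, Qian et al. (2024a) drive it to zero by sharpening the priors. For Theorem 4.1, this is impossible.

**Theorem 4.6.** *Let $G,H$ be as in Theorem 2.1, and let $W$ be a lift of arity $1\le a\le\delta n/10$. Suppose that a rewiring with budget $k$ is $\varepsilon$-invariant on $W(G)$ and $W(H)$ and has $\operatorname{sep}(W(G),W(H))\ge1-\varepsilon$, where $0\le\varepsilon<1/3$. Then*
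$$\varepsilon\ge\binom{|E(W(G))|}{k}^{-1}.$$

In particular, the lift needs at least $\log_2(1/\varepsilon)$ edges. The dependence on $\varepsilon$ in Theorem 4.1 is therefore optimal up to the degree of the polynomial.

## 5 Conclusion

We showed that probabilistic rewiring of a lifted graph can compute every efficient graph invariant while remaining invariant for all downstream weights. The results concern expressive power only. Our lifts are large and depend on the circuit, and the downstream depth needed for separation grows with $n$. It remains open whether a single exactly-$k$ sample with error tending to zero can exceed every fixed Weisfeiler–Leman dimension on graphs not covered by Theorem 4.6.

## A Missing proofs

### A.1 Proofs for Section 3

*Proof of Proposition 3.1.* Both graphs are regular, so the sample is uniform. For $k\in\{0,6,7\}$, the rewired graphs are always 1-WL-equivalent. For $k=1$, the graph $H$ has two distinguishable outcomes, with probabilities $3/7$ and $4/7$. Thus $\operatorname{sep}(H,H)=24/49>4/9$.

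For $k=2,3,4,5$, the outcomes on $G$ are unions of paths, which 1-WL identifies. Their distributions are
$$(\tfrac13,\tfrac13,\tfrac13),\quad(\tfrac15,\tfrac25,\tfrac15,\tfrac15),\quad(\tfrac15,\tfrac35,\tfrac15),\quad(\tfrac13,\tfrac23).$$
In each case, two independent outcomes differ with probability at least $4/9$. ∎

*Proof of Lemma 3.2.* Duplicator simulates each pebble pair on the lifts by $a$ pairs on $G$ and $H$. When Spoiler picks up a pair, she frees the corresponding $a$ pairs. Applied coordinate by coordinate, her strategy gives a bijection of $[n]^b$ for every $b\le a$, which she uses for all tags of arity $b$. The resulting positions preserve tags and atomic types. Hence, they preserve equality and adjacency in the lifts. ∎

### A.2 Auxiliary results

The proof of Theorem 4.1 uses four lemmas. The first two show that 1-WL can run a program while seeing only the pattern of its lookups.

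**Programs** A *program* consists of finite sets $\Omega_0,\dots,\Omega_T$, called *sorts*, and partial maps
$$g_t\colon\Omega_{t'}\times\Omega_{t''}\rightharpoonup\Omega_t\qquad(t\in[T]),$$
where the indices $t',t''<t$ may coincide. Its *shape* consists of the sorts and these indices. An input $A_0\subseteq\Omega_0$ determines the sets $A_t:=g_t(A_{t'}\times A_{t''})$ of *active* elements.

A *naming* gives the active elements of each sort distinct names. The resulting *trace* consists of the sets of names and the restrictions of all $g_t$ to active elements, written in terms of names.

**The graph of a program** We define a weighted graph $\Gamma$. Its nodes form the disjoint blocks
$$B_t:=\Omega_t\times\{\pm1\}\quad(t\ge0),\qquad P_t:=B_{t'}\times B_{t''},\qquad Q_t:=P_t\times B_t\quad(t\ge1),$$
and each node is labeled by its block. A node $p=((\alpha,\sigma),(\beta,\tau))$ of $P_t$ lies *over* $(\alpha,\beta)$ and has sign $\operatorname{sgn}(p):=\sigma\tau$. The edges are as follows.

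- **(E1)** Each $(y_1,y_2)\in P_t$ is joined to $y_1$ with weight $1$ and to $y_2$ with weight $2$. The weights add if $y_1=y_2$.
- **(E2)** Each $(p,z)\in Q_t$ is joined to $z$ with weight $1$.
- **(E3)** If $p,p'\in P_t$ lie over the same pair $(\alpha,\beta)$, then $p$ is joined to each $(p',z)\in Q_t$ with weight
$$1+\operatorname{sgn}(p)\operatorname{sgn}(p')\,\big[z=(g_t(\alpha,\beta),+1)\big].\tag{1}$$
The bracket is zero if $g_t(\alpha,\beta)$ is undefined.

Fix an input, a naming, and an *orientation* $o\colon A_0\to\{\pm1\}$. Set $o:=1$ on all other sorts. On $B_t$, define
$$\chi(\omega,\sigma):=\begin{cases}(\text{name of }\omega,\ o(\omega)\sigma)&\text{if }\omega\text{ is active},\\ \bot&\text{otherwise}.\end{cases}$$
Extend $\chi$ to $P_t$ and $Q_t$ componentwise. Every color also records its block.

**Lemma A.1.** *The coloring $\chi$ is equitable, and its parameters depend only on the shape and the trace.*

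*Proof.* The classes of $B_t$ have size $1$, except for $\bot$, which has size $2(|\Omega_t|-|A_t|)$. All other class sizes are products of these. The edges (E1) and (E2) follow projections of Cartesian products. In both directions, their totals are therefore determined by colors and class sizes.

Consider (E3). The color of a node over $(\alpha,\beta)$ tells which of $\alpha,\beta$ are active. It also determines the multiset of colors of the four nodes of $P_t$ over $(\alpha,\beta)$. Hence, in both directions, the totals of the constant term in (1) are determined by colors and class sizes. For the second term, there are two cases.

If $\alpha$ is inactive, flip the sign attached to $\alpha$ in the neighbor being summed over. This preserves the neighbor's color and negates the term. So the term sums to zero over every color class, in both directions. The same holds if $\beta$ is inactive.

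If both are active, the four nodes of $P_t$ over $(\alpha,\beta)$ form singleton classes. Their colors determine $\operatorname{sgn}(p)\operatorname{sgn}(p')$, since the orientations cancel. Moreover, $g_t(\alpha,\beta)$ is undefined or active. The trace tells which, and in the second case it gives the singleton color of $(g_t(\alpha,\beta),+1)$. So the term is determined by the trace and the colors of the two endpoints. ∎

Now let $\Gamma$ be part of a larger graph in which only $B_0$ has neighbors outside $\Gamma$. The larger graph may contain other program graphs of the same shape, with the same block labels. Let $\psi$ be its stable coloring.

An element $\omega$ is *split* if $\psi(\omega,+1)\ne\psi(\omega,-1)$. A node of $Q_t$ *fires* if the set of pairs $(\psi(y_1),\psi(y_2))$, taken over its neighbors $(y_1,y_2)\in P_t$, is not a Cartesian product.

**Lemma A.2.**

1. *Whether a node fires depends only on its stable color.*
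2. *A node $(p',z)\in Q_t$, with $p'$ over $(\alpha,\beta)$, fires if and only if $\alpha$ and $\beta$ are split and $z=(g_t(\alpha,\beta),+1)$.*
3. *If all elements of $A_0$ are split, then all active elements are split.*

*Proof.* The weights in (E1) ensure that the stable color of $(y_1,y_2)$ determines the ordered pair $(\psi(y_1),\psi(y_2))$. The stable color of a node of $Q_t$ determines its neighbors' colors. This proves part 1.

If the bracket in (1) vanishes, then $(p',z)$ is adjacent to all four nodes over $(\alpha,\beta)$ and does not fire. Otherwise, it is adjacent to exactly two of them, which differ in both signs. Their color pairs fail to form a product exactly when both $\alpha$ and $\beta$ are split. This proves part 2.

If $\alpha,\beta$ are split and $\omega=g_t(\alpha,\beta)$, then $(\omega,+1)$ has a firing neighbor in $Q_t$, while $(\omega,-1)$ has none. By part 1, $\omega$ is split. Part 3 follows by induction on $t$. ∎

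**Feeding in the sample** The third lemma supplies the programs with random input. Let
$$I:=[n]\times\mathbb Z_\ell,\qquad X:=I\times\{1,2\},\qquad m:=|X|=2n\ell.$$
For $\iota\in I$ and $b\in\{\pm1\}$, define
$$\mathbf h_{\iota,b}:=m(\mathbf e_{\iota,1}+b\,\mathbf e_{\iota,2})-(1+b)\mathbf 1\in\mathbb Z^X,$$
where the $\mathbf e_c$ are the unit vectors. The entries of $\mathbf h_{\iota,b}$ lie in $[-m,m]$ and sum to zero.

Call $\mathbf x\in\{\pm1\}^X$ *balanced* if its entries sum to zero, and put $r_\iota:=x_{\iota,1}x_{\iota,2}$. Since $x_{\iota,1}r_\iota=x_{\iota,2}$, every balanced $\mathbf x$ satisfies
$$\langle\mathbf h_{\iota,b},\mathbf x\rangle=2m\,x_{\iota,1}[b=r_\iota],\qquad\sum_{\iota\in I}x_{\iota,1}\mathbf h_{\iota,r_\iota}=m\,\mathbf x.\tag{2}$$

Let $\Pi_1,\dots,\Pi_n$ be programs of the same shape, with $\Omega_0=I\times\{\pm1\}$. For balanced $\mathbf x$, we build a weighted graph $\Delta(\mathbf x)$ as follows.

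- For each $(w,j)\in I$, take a copy of the graph of $\Pi_w$. Labels record the block but not the copy.
- Add the elements $c\in X$ as nodes, and give $c$ the new label $x_c$.
- Say that the element $(u,i,b)\in\Omega_0$ of copy $(w,j)$ *reads* $\iota=(u,i+j)$. Join its node with sign $\sigma$ to each $c\in X$ with weight $m+\sigma\mathbf h_{\iota,b}(c)$.

In each copy, let the input consist of the elements with $b=r_\iota$, with orientation $x_{\iota,1}$.

**Lemma A.3.** *All active elements of $\Delta(\mathbf x)$ are split. Suppose, in addition, that the copies have namings such that*

- *(a) all copies have the same trace, and*
- *(b) for each input name, the $n\ell$ elements with this name, one per copy, read every $\iota\in I$ exactly once.*

*Then the 1-WL class of $\Delta(\mathbf x)$ depends only on the shape and this trace, and only active elements are split.*

*Proof.* Let $\eta\in\{\pm1\}$, and consider a node $((u,i,b),\sigma)$ whose element reads $\iota$. By (2), its total weight into $\{c:x_c=\eta\}$ is
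$$\sum_{c\in X}\frac{1+\eta x_c}{2}\big(m+\sigma\mathbf h_{\iota,b}(c)\big)=\frac{m^2}{2}+\eta m\,\sigma x_{\iota,1}[b=r_\iota].\tag{3}$$
For an input element, this depends on $\sigma$, so the element is split. Lemma A.2(3) gives the first claim.

Assume (a) and (b). Color $X$ by its labels and every copy by $\chi$, sharing colors between copies. By (a) and Lemma A.1, the class sizes and the totals within copies depend only on the shape and the trace. The total (3) is determined by the color of the node.

It remains to consider the totals from $c\in X$ into $B_0$. Each inactive element contributes $2m$ to the color $\bot$, and there are $(n\ell)^2$ of them. By (b) and (2), the total into the color with a given name and sign $\eta$ is
$$\sum_{\iota\in I}\big(m+\eta\,x_{\iota,1}\mathbf h_{\iota,r_\iota}(c)\big)=\frac{m^2}{2}+\eta m\,x_c.$$
This is determined by the color of $c$. So the coloring is equitable, and its parameters depend only on the shape and the trace. It gives the two nodes of an inactive element the same color. The stable coloring, being coarser, does so as well. ∎

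**Removing weights and labels** The fourth lemma passes to simple unlabeled graphs. All weights are at most $K:=2m$. We make three changes.

1. Replace each node $v$ by *clones* $(v,i)$ with $i\in\mathbb Z_K$. Join $(v,i)$ and $(v',i')$ if $(i+i')\bmod K$ is less than the weight of $vv'$.
2. For each $c\in X$, add nodes $c'$ and $c''$. Join $c'$ to $c''$ and to all clones of $c$. We call the edges $c'c''$ *switches*.
3. Group the nodes into *kinds* numbered $1,2,\dots$, one for each block and one each for the clones of $X$, the nodes $c'$, and the nodes $c''$. With $N_0$ the current number of nodes, attach $iN_0$ leaves to every node of kind $i$. Drop all labels.

The resulting graph $F$ does not depend on $\mathbf x$. Degrees identify the leaves and determine the kinds, even after switches are removed. Let $F_{\mathbf x}$ be $F$ without the switches $c'c''$ for which $x_c=-1$.

**Lemma A.4.** *Let $F,\Delta$ and $F',\Delta'$ be built from programs of the same shape. Then $F_{\mathbf x}\equiv F'_{\mathbf x'}$ if and only if $\Delta(\mathbf x)\equiv\Delta'(\mathbf x')$.*

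*Proof.* The number of neighbors that a clone of $v$ has among the clones of $v'$ equals the weight of $vv'$. So an equitable coloring of $\Delta(\mathbf x)$ extends to one of $F_{\mathbf x}$. Clones inherit their color, $c'$ and $c''$ are colored by their kind and the color of $c$, and leaves receive a marked copy of their neighbor's color. Equal parameters extend to equal parameters, which proves one direction.

Extending the discrete coloring shows that the stable coloring is constant on the clones of each node. The stable coloring also determines kinds and, on the clones of $c$, the value $x_c$. Hence, if $F_{\mathbf x}\equiv F'_{\mathbf x'}$, it induces equitable colorings of $\Delta(\mathbf x)$ and $\Delta'(\mathbf x')$ with the same parameters. ∎

### A.3 Proof of Theorem 4.1

**The programs** We write truth values and binary digits as $\pm1$, with $+1$ for true. Fix $G\in\mathcal C$ and $w\in[n]$. An input with exactly one element $(u,i,b)$ for each $(u,i)\in I$ assigns an $\ell$-bit integer $\operatorname{id}(u)$ to each node $u$. Assume that these integers are distinct, and define
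$$u\prec v\iff(\operatorname{id}(u)-\operatorname{id}(w))\bmod2^\ell<(\operatorname{id}(v)-\operatorname{id}(w))\bmod2^\ell.$$
This is the cyclic order of the identifiers, started at $w$. Let $\rho(u)\in[n]$ be the rank of $u$, so that $\rho(w)=1$. Fix a circuit of size $\operatorname{poly}(\ell)$ that decides $u\prec v$ from the three identifiers.

The program $\Pi_w$ has five stages. Its maps are undefined on all arguments not listed.

1. *Nodes and pairs.* The sort $V:=[n]$ has the map $((u,i,b),\cdot)\mapsto u$ on $\Omega_0\times\Omega_0$. The sort $[n]^2$ has the identity map on $V\times V$. All their elements are active.

2. *Comparison.* Each wire of the comparison circuit has a sort $[n]^2\times\{\pm1\}$. The input wire for digit $i$ of the first identifier has the map
$$((u,v),(u,i,b))\mapsto(u,v,b)$$
on $[n]^2\times\Omega_0$. For the other two identifiers, the second argument is $(v,i,b)$ or $(w,i,b)$. A gate $\circ$ has the map $((u,v,b),(u,v,b'))\mapsto(u,v,b\circ b')$. In each of these sorts, exactly one element per pair $(u,v)$ is active. In the sort $O$ of the output wire, $(u,v,+1)$ is active exactly if $u\prec v$.

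3. *Selection.* Let $U_1:=L_n:=V$. The other sorts $U_i,L_i,R_i$ with $i\in[n]$ are copies of $[n]$, with the maps
$$\begin{aligned}U_i\times O\rightharpoonup U_{i+1}&\colon\ (u,(u,v,+1))\mapsto v,\\ L_i\times O\rightharpoonup L_{i-1}&\colon\ (v,(u,v,+1))\mapsto u,\\ U_i\times L_i\rightharpoonup R_i&\colon\ (u,u)\mapsto u.\end{aligned}$$
By induction, the active nodes of $U_i$ are those of rank at least $i$, and those of $L_i$ are those of rank at most $i$. So exactly the node of rank $i$ is active in $R_i$.

4. *Evaluation.* Each wire of the circuit for $\varphi$ has a sort $\{\pm1\}$. The input wire for adjacency bit $(i,i')$ maps $(u,v)\in R_i\times R_{i'}$ to the truth value of $uv\in E(G)$. The input wire for a label bit at position $i$ maps $(u,u)\in R_i\times R_i$ to that bit of the label of $u$. Gates apply their Boolean functions. Exactly one element per wire is active. It is the value of the wire on the graph obtained by renumbering $G$ by $\rho$. This graph is isomorphic to $G$, so the output wires carry $\varphi(G)$.

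5. *Output.* Each output wire has an additional sort $\{*\}$ with the map $(+1,+1)\mapsto*$. Both arguments come from the sort of that wire.

**The trace** Name each active element by replacing its nodes by their ranks and deleting its truth value, if it has one. For example, the input element $(u,i,b)$ is named $(\rho(u),i)$. By the descriptions above, names are distinct within each sort.

In terms of names, the maps of stages 1 and 2 only copy and match ranks and digit positions, with $w$ appearing as rank $1$. The maps of stage 3 only compare ranks. Each map of stage 4 sends the unique active pair to the unique active element. Stage 5 records $\varphi(G)$. Hence, the trace depends only on $\varphi(G)$.

**Good samples** Let $\Delta_G(\mathbf x)$ be built from $\Pi_1,\dots,\Pi_n$. Call a balanced $\mathbf x$ *good* if the $n$ strings $(r_{(u,i)})_{i\in\mathbb Z_\ell}$ are distinct. Copy $(w,j)$ uses these strings, all shifted by $j$, as identifiers. For good $\mathbf x$, they are distinct in every copy, so condition (a) of Lemma A.3 holds.

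For (b), fix an input name $(h,i)$. In copy $(w,j)$, the element with this name reads $(u,i+j)$, where $u$ lies $h-1$ steps after $w$ in the cyclic order for shift $j$. For fixed $j$, the map $w\mapsto u$ is a bijection of $[n]$. Thus every element of $I$ is read exactly once.

Now let $\mathbf x,\mathbf x'$ be good. If $\varphi(G)=\varphi(H)$, then Lemma A.3 gives $\Delta_G(\mathbf x)\equiv\Delta_H(\mathbf x')$. Otherwise, some sort $\Omega_t$ of stage 5 has an active element for exactly one of the two graphs. Split and active elements coincide. So, by Lemma A.2(2), a node of $Q_t$ fires in exactly one of the two graphs. By Lemma A.2(1), applied to their disjoint union, 1-WL distinguishes them. Therefore,
$$\Delta_G(\mathbf x)\equiv\Delta_H(\mathbf x')\iff\varphi(G)=\varphi(H).\tag{4}$$

**The lift** Let $W(G)$ be the simple graph $F$ built from these programs. An element of a sort contains at most two nodes of $G$. A node of $F$ is specified by at most three such elements, the node $w$, and data that involve no nodes of $G$. We take these data as its tag. Adjacency depends only on tags, equalities between nodes, and the adjacencies and labels used in stage 4. So $W$ is a lift of arity $7$.

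There are $O(n+s)+\operatorname{poly}(\ell)$ sorts, each with at most $2n^2\ell$ elements. Hence, the size $N$ of $W$ is $\operatorname{poly}(n,s,\ell)$.

**The rewiring** Set $k:=m/2$. Give the switches the prior $\theta:=N^2+\ln(4/\varepsilon)$ and all other edges the prior $0$. Since degrees determine kinds, these priors depend only on degrees.

A sample consisting of switches has weight $e^{k\theta}$. There are at most $2^{N^2}$ other samples, each of weight at most $e^{(k-1)\theta}$. So the sample consists of switches with probability at least $1-\varepsilon/4$. Conditioned on this, the rewired graph is $F_{\mathbf x}$ for a uniformly random balanced $\mathbf x$.

For uniform $\mathbf x\in\{\pm1\}^X$, the signs $r_\iota$ are independent and uniform, and $\mathbf x$ is balanced with probability at least $1/(m+1)$. Thus a uniform balanced $\mathbf x$ fails to be good with probability at most
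$$(2n\ell+1)\binom n2 2^{-\ell}.$$
This is at most $\varepsilon/4$ for a suitable $\ell=O(\log(n/\varepsilon))$. Hence, two independent samples both consist of switches and are both good with probability at least $1-\varepsilon$. The theorem follows from (4) and Lemma A.4. ∎

### A.4 Proofs of the remaining results

*Proof of Corollary 4.2.* Canonical forms of graphs can be computed in time $\exp((\log n)^{O(1)})$ (Babai, 2019), and in polynomial time for fixed maximum degree (Babai & Luks, 1983). Labels can be encoded by attached trees, with polynomial overhead and while keeping the degree bounded. Apply Theorem 4.1 to the resulting circuits with $\varepsilon=2^{-n}$. ∎

*Proof of Corollary 4.3.* Apply the bounded-degree case of Corollary 4.2 to the graphs of Theorem 2.1. Their lifts have order $N$ with $n\le N\le n^{O(1)}$. By Lemma 3.2, the lifts are $\equiv_d$-equivalent for $d=\lfloor\delta n/7\rfloor-1$. For a small enough $c>0$ and all large $n$, both $d$ and $n$ exceed $N^c$. ∎

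*Proof of Proposition 4.4.* Two independent samples lie in the same 1-WL class with probability at least $3/4$. So one class has probability at least $3/4$, and this class depends only on the isomorphism type of $G$. The sampling circuit produces it with probability at least $2/3$.

A canonical description of a 1-WL class is computable in polynomial time, by sorting the colors in each round and listing the parameters. A majority vote over $O(n^2)$ samples errs with probability less than $1/|\mathcal G_n|$. As in Adleman (1978), some choice of the random bits is then correct for all $G\in\mathcal C$, and we fix it. ∎

*Proof of Proposition 4.5.* Two subsets with inequivalent outcomes certify a negative answer, so the problem is in coNP.

For hardness, we reduce from unsatisfiability of a circuit with inputs $0,\dots,\ell-2$. We may assume that it rejects the all-false assignment. Use Section A.2 with $n=1$. The program reads input wire $i$ by the map $((1,i,b),\cdot)\mapsto b$, evaluates the gates as in stage 4, and ends as in stage 5.

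Let $F$ be the resulting simple graph, $D$ its set of switches, and $k=m/2$. Coloring the weighted graph by blocks, with $X$ as one class, is equitable. This follows from Lemma A.1 with empty input and from $\langle\mathbf h_{\iota,b},\mathbf 1\rangle=0$. Hence, $D$ is one class of the stable edge coloring.

Name each input element $(1,i,b)$ by $i$. Then condition (b) of Lemma A.3 always holds, and the trace of a copy depends only on its output bit. If the circuit is unsatisfiable, all $F_{\mathbf x}$ are therefore equivalent, by Lemmas A.3 and A.4.

Otherwise, extend a satisfying assignment by one sign so that it has an even number of entries $+1$. This string equals $(r_\iota)$ for a balanced $\mathbf x$: realize each $-1$ as $(+1,-1)$, and realize the entries $+1$ alternately as $(+1,+1)$ and $(-1,-1)$. For this $\mathbf x$, a node of the output block $Q_T$ fires in the copy with $j=0$. For a vector $\mathbf x'$ with all $r_\iota=-1$, all copies reject. Then (a) holds, and no node of $Q_T$ fires. Thus $F_{\mathbf x}\not\equiv F_{\mathbf x'}$. ∎

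*Proof of Theorem 4.6.* We find most likely samples on the two lifts whose outcomes are equivalent. By Lemma 3.2, $W(G)\equiv W(H)$. So both lifts have the same number $M$ of edges, and the separation hypothesis forces $k\ge1$.

Let the *key* of a node $(\lambda,\mathbf u)$ consist of its 1-WL color and the labels of $\mathbf u$. The key of an edge is the multiset of its endpoints' keys, and it determines the prior. Order the edge keys by decreasing prior, breaking ties arbitrarily. Choose a key $\kappa$ and a $k$-set $S\subseteq E(W(G))$ consisting of all edges with earlier keys and some edges with key $\kappa$. Then $S$ is a most likely sample, so its probability is at least $\gamma:=\binom Mk^{-1}$.

Let $U$ be the set of nodes of $G$ whose labels occur in $\kappa$. At most $2a$ labels occur, so $|U|\le8a$. Let Spoiler pebble $U$ in the game with $10a$ pebbles on $G$ and $H$. Give each node of $U$ and its partner in $H$ a common additional label, different for different nodes of $U$. Duplicator wins the game with $2a$ pebbles on the relabeled graphs.

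Give nodes $(\lambda,\mathbf u)$ and $(\lambda,\mathbf u')$, in either lift, the same color if Duplicator wins this game from the position $(\mathbf u,\mathbf u')$. As in Lemma 3.2, the remaining $a$ pebbles give a bijection that preserves colors and maps the neighbors of the first node onto those of the second. The bijection from the empty position shows that the class sizes agree. Hence, the two colorings are equitable with the same parameters. In particular, they determine the keys.

Every endpoint of an edge of $W(G)$ with key $\kappa$ has all its entries in $U$, so it forms a singleton class. Thus $S$ is the set of all edges between certain pairs of color classes. Let $S'$ be the set of edges of $W(H)$ between the same pairs. Then $|S'|=k$, and $S'$ has the same probability as $S$. After removing $S$ and $S'$, the colorings are still equitable with the same parameters. So $W(G)-S\equiv W(H)-S'$.

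On either lift, let $\pi\ge\gamma$ be the probability of this 1-WL class. Invariance gives $2\pi(1-\pi)\le\varepsilon$. Suppose that $\varepsilon<\gamma$. If $\pi\le1/2$, then $\varepsilon\ge\pi\ge\gamma$, which is impossible. So $\pi>1/2$, and hence $1-\pi\le\varepsilon$. This holds on both lifts, so
$$\operatorname{sep}(W(G),W(H))\le2\varepsilon<1-\varepsilon,$$
a contradiction. ∎
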